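\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A One-Repair Proof of the Average-Resource Bound for Heterogeneous Distributed Storage Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider storage systems in which any $k$ of the $n$ nodes recover a file and any $d\geq k$ surviving nodes can repair a failed one. Node sizes and repair downloads may be unequal. Ernvall, El Rouayheb, Hollanti and Poor bounded the functional-repair capacity of such a system in terms of its average storage and average repair bandwidth. Their proof glues together $n!$ copies of the system and then invokes the capacity theorem for homogeneous systems. We give a direct proof. To each set of nodes we assign the least information about the file that repairs can leave in it, and we average the effect of one more repair. The homogeneous converse is not assumed and follows as a special case. The same lines give the explicit average-resource bound on secrecy capacity against a passive eavesdropper, and a capacity bound that is sometimes strictly smaller.
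\end{abstract}

\section{Introduction}\label{sec:intro}

A distributed storage system (DSS) keeps a file available while its nodes fail and are replaced. It pays for this with storage space and with repair traffic. Dimakis \emph{et al.} \cite{DGWWR} determined the tradeoff between the two under functional repair, assuming that all nodes have the same size and all helpers send the same amount.

Systems assembled from unlike devices satisfy neither assumption. For these \emph{heterogeneous} systems, the main theorem of Ernvall, El Rouayheb, Hollanti and Poor \cite[Th.~1]{EEHP} says that the formula of \cite{DGWWR}, evaluated at the average resources, remains an upper bound on the capacity. Thus, when every choice of $k$ nodes for reading and of $d$ nodes for repair must be supported, an uneven allocation of resources gains nothing.

The proof in \cite{EEHP} is a reduction with three parts. It defines a sum of storage systems and lifts a given code to the sum of all $n!$ relabeled copies. It shows by a count that this sum is homogeneous and has symmetric repair. Finally, it cites the converse for homogeneous systems, which is proved by following a suitably chosen schedule of failures and helpers.

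\paragraph*{Contributions}
We prove the theorem in its full generality, with downloads that may depend on the helper, the failed node and the whole helper set. The proof has no auxiliary system or code, no count of permutations, no flow graph, and no schedule of failures to design. It consists of one inequality about a single repair, and the average of that inequality. From information theory it needs only the data processing inequality and $I(F;X,Y)\leq I(F;X)+H(Y)$.

The obstacle to such a local argument is that functional repair changes what the nodes store, so inequalities for different repairs concern different random variables. We remove it by minimizing over the past. This attaches a single number to each set of nodes, and the averaged inequalities then telescope. Starting the telescoping sum later gives the secrecy bound of \cite[Th.~4]{EEHP}. Omitting one relaxation gives a finer bound, which equals the capacity in the running example of \cite{EEHP}.

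\paragraph*{Related work}
The closest argument is the entropy proof of the homogeneous converse by Shah \emph{et al.} \cite[Lemma~3, Th.~4]{SRKR}, who handle functional repair by a schedule of failures in their Remark~4. Inserting it into the reduction of \cite{EEHP} gives the simplest earlier proof of the theorem that we know. Our estimate for one repair is their lemma, adapted to unequal parameters and to mutual information. Patra and Barg \cite[Th.~II.1]{PB} extended that lemma to unequal downloads, for nodes of equal size and codes that support every assignment of the download amounts to the helpers. At minimum storage, unequal downloads were treated by Wu \cite{Wu09} and, for cooperative repair, by Shum and Hu \cite{SH}. The homogeneous secrecy bound is due to Pawar \emph{et al.} \cite{PRR}.

The idea of exploiting the symmetry of the node labels in this problem belongs to \cite{EEHP}. Averaging information over all sets of a given size goes back to Han \cite{Han}, and averages over node sets appear for storage codes in, e.g., \cite{RR} and \cite{Tian}. Hollmann and Poh \cite{HP} describe linear functional-repair codes through their sets of admissible states. What we add is the minimum over histories, which lets a subset average replace both the reduction and the schedule.

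\paragraph*{Organization}
Section~\ref{sec:model} fixes the model and Section~\ref{sec:results} states the results. The capacity bounds are proved in Section~\ref{sec:cap} and the secrecy bound in Section~\ref{sec:sec}. Section~\ref{sec:conc} concludes. The Appendix comments on exact repair and on decoding errors.

\section{Model}\label{sec:model}

We work in the model of \cite{EEHP}. There are $n$ nodes $v_1,\dots,v_n$, and $1\leq k\leq d\leq n-1$. The file is a random variable $F$ on a finite alphabet. Node $v_i$ stores a random variable $W_i$, with $H(W_i)\leq\alpha_i$ at all times. For a set $A$ of indices we write $W_A=(W_i)_{i\in A}$.

A \emph{repair} is a pair $(j,S)$, where $v_j$ is the failed node and $S$ is any set of $d$ helper indices with $j\notin S$. Each helper $v_i$, $i\in S$, computes from $W_i$ a message $Z_i$ with $H(Z_i)\leq\beta_{ijS}$. The replacement for $v_j$ computes its content from these messages, and the other nodes keep theirs. Repair is \emph{functional}: the new content may differ from the old.

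A \emph{history} is a finite sequence of repairs. A code consists of an initial encoding and of rules for carrying out each repair. The rules may be nonlinear, may depend on the preceding history, and may use fresh private randomness. After every history, we require
\begin{equation}\label{eq:rec}
H(F\mid W_K)=0\quad\text{whenever } |K|=k.
\end{equation}
The capacity $C$ is the supremum of $H(F)$ over all codes. One may also multiply all budgets by a block length $N$ and measure $H(F)/N$. Our bounds scale linearly with the budgets, so we take $N=1$.

The average storage and the average total repair bandwidth are
\begin{equation}\label{eq:avg}
\bar\alpha=\frac1n\sum_{j=1}^n\alpha_j,\qquad
\bar\gamma=\frac{1}{n\binom{n-1}{d}}\sum_{(j,S)}\sum_{i\in S}\beta_{ijS}.
\end{equation}
They are the means of $\alpha_j$ and of $\sum_{i\in S}\beta_{ijS}$ for a uniformly random repair $(j,S)$.

A system is \emph{homogeneous with symmetric repair} if all $\alpha_i$ equal $\alpha$ and all $\beta_{ijS}$ equal $\gamma/d$. Its functional-repair capacity is known \cite{DGWWR,Wu10} to be
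\begin{equation}\label{eq:ho}
C^{ho}(\alpha,\gamma)=\sum_{m=0}^{k-1}\min\Big\{\alpha,(d-m)\frac{\gamma}{d}\Big\}.
\end{equation}
We use this fact only to name the right-hand side of \eqref{eq:main} and to deduce Cor.~\ref{cor:sym}. None of our upper bounds relies on it.

For secrecy, a passive eavesdropper chooses $\ell\leq k$ nodes and observes what they store and download. The secrecy capacity $C_s$ is the supremum of $H(F)$ over the codes for which every such observation is independent of $F$.

\section{Main Results}\label{sec:results}

All statements refer to the model of Section~\ref{sec:model}, with arbitrary nonnegative $\alpha_i$ and $\beta_{ijS}$. The first is the main theorem of \cite{EEHP}.

\begin{theorem}[Ernvall et al.]\label{th:main}
Under functional repair, a DSS with average storage $\bar\alpha$ and average total repair bandwidth $\bar\gamma$ satisfies
\begin{equation}\label{eq:main}
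C\leq\sum_{m=0}^{k-1}\min\Big\{\bar\alpha,(d-m)\frac{\bar\gamma}{d}\Big\}=C^{ho}(\bar\alpha,\bar\gamma).
\end{equation}
\end{theorem}

If every node has size $\alpha$ and every repair has total budget $\gamma$, then $\bar\alpha=\alpha$ and $\bar\gamma=\gamma$, however the budgets are divided among the helpers. By \eqref{eq:ho}, equal division attains \eqref{eq:main}. This gives the following consequence, as in \cite{EEHP}.

\begin{corollary}[Ernvall et al.]\label{cor:sym}
Among systems with node size $\alpha$ and total budget $\gamma$ per repair, downloading $\gamma/d$ from each helper attains the largest functional-repair capacity.
\end{corollary}

The proof yields more when the individual parameters are known. For $0\leq m<k$, put
\begin{equation}\label{eq:cm}
c_m=\E\min\Big\{\alpha_j,\sum_{i\in S\setminus A}\beta_{ijS}\Big\},
\end{equation}
where $(j,S)$ is a uniformly random repair and $A$ is a uniformly random $m$-element subset of $S$.

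\begin{theorem}\label{th:fine}
Under functional repair, $C\leq c_0+\dots+c_{k-1}$. This bound never exceeds the one in \eqref{eq:main}, and for some systems it is strictly smaller.
\end{theorem}

An eavesdropper removes the first $\ell$ terms. The outer inequality below is \cite[Th.~4]{EEHP}.

\begin{theorem}\label{th:sec}
Under functional repair and perfect secrecy against a passive eavesdropper on any $\ell\leq k$ nodes,
\begin{equation}\label{eq:sec}
C_s\leq\sum_{m=\ell}^{k-1}c_m\leq\sum_{m=\ell}^{k-1}\min\Big\{\bar\alpha,(d-m)\frac{\bar\gamma}{d}\Big\}.
\end{equation}
\end{theorem}

\section{Capacity of Heterogeneous DSS}\label{sec:cap}

\subsection{Example \& Proof of Theorem~\ref{th:main}}\label{sec:proof}

The idea can be seen in the running example of \cite{EEHP}. There $(n,k,d)=(3,2,2)$, the node sizes are $(1,2,2)$, and helper $v_i$ may always send $\beta_i=\alpha_i$ units. Name the three nodes $v_a,v_i,v_j$ at random and repair $v_j$. Afterwards $v_a$ and $v_j$ determine the file. The message from $v_a$ tells this pair nothing new, so the file is determined by the content of $v_a$ and the message from $v_i$. Hence $H(F)\leq\alpha_a+\beta_i$. Taking the mean gives $H(F)\leq 5/3+5/3$, which is \eqref{eq:main}. In general, a set $A$ of helpers plays the role of $v_a$.

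\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Fix a code. For each set $A$ of at most $k$ indices, define
\[
u(A)=\min I(F;W_A),
\]
where the minimum is over the finitely many histories of length $|A|$, and $W_A$ is read at the end of the history. Let $u_m$ be the average of $u(A)$ over all sets of size $m$. Then $u_0=0$, and $u_k=H(F)$ by \eqref{eq:rec}.

\emph{One repair.} Let $(j,S)$ be a repair and let $A\subset S$ with $|A|<k$. Take a history attaining $u(A)$ and append $(j,S)$ to it. This leaves $W_A$ unchanged and gives $v_j$ a new content $W_j'$. Let $Y$ be either $W_j'$ itself or the tuple of messages $(Z_i)_{i\in S\setminus A}$. In both cases $W_j'$ can be generated from $(W_A,Y)$ and independent randomness, since the messages of the helpers in $A$ are generated from $W_A$. Therefore
\begin{align*}
u(A\cup\{j\})&\leq I(F;W_A,W_j')\\
&\leq I(F;W_A,Y)\leq u(A)+H(Y).
\end{align*}
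The two choices of $Y$ give
\begin{equation}\label{eq:step}
u(A\cup\{j\})-u(A)\leq\min\Big\{\alpha_j,\sum_{i\in S\setminus A}\beta_{ijS}\Big\}.
\end{equation}

\emph{Its average.} Fix $0\leq m<k$. Choose the repair $(j,S)$ uniformly, and then an $m$-element subset $A\subset S$ uniformly. This choice treats all indices alike, so $A$ and $A\cup\{j\}$ are uniform among the sets of their respective sizes. The left side of \eqref{eq:step} thus has mean $u_{m+1}-u_m$. Given $(j,S)$, each helper lies outside $A$ with probability $(d-m)/d$. By \eqref{eq:avg}, the two terms on the right have means $\bar\alpha$ and $(d-m)\bar\gamma/d$. Hence
\[
u_{m+1}-u_m\leq\min\Big\{\bar\alpha,(d-m)\frac{\bar\gamma}{d}\Big\}.
\]
Summing over $m=0,\dots,k-1$ proves \eqref{eq:main}.
\end{IEEEproof}

Only histories of length at most $k$ occur in the proof. The bound therefore holds even for codes that need to survive just $k$ repairs.

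\subsection{Proof of Theorem~\ref{th:fine}}

The mean of the right side of \eqref{eq:step} is $c_m$, and the mean of a minimum is at most the minimum of the means. So the averaging above shows that
\begin{equation}\label{eq:both}
u_{m+1}-u_m\leq c_m\leq\min\Big\{\bar\alpha,(d-m)\frac{\bar\gamma}{d}\Big\}.
\end{equation}
Summing over $m$ gives the bound and its comparison with \eqref{eq:main}. The next example shows that the comparison can be strict.

\begin{example}
Return to the three-node system of Section~\ref{sec:proof}. For $m=0$, the minimum in \eqref{eq:cm} equals $1,2,2$ for $j=1,2,3$, so $c_0=5/3$. For $m=1$, it equals $\min\{\alpha_j,\beta_i\}$, where $v_i$ is the helper outside $A$. This is $1$ for the four ordered pairs $(i,j)$ that involve $v_1$, and $2$ for the other two, so $c_1=4/3$. Thus $C\leq3$, whereas \eqref{eq:main} gives $10/3$.

The capacity is indeed $3$, as noted in \cite{EEHP}. To store three bits $x,y,z$, place $x$ on $v_1$, $(y,z)$ on $v_2$ and $(x+y,z)$ on $v_3$. Any two nodes determine the file, and the budgets allow both helpers to send all they store.
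\end{example}

\section{Security}\label{sec:sec}

\subsection{Secrecy Capacity}

To prove Th.~\ref{th:sec}, fix a code that is secure against $\ell$ compromised nodes. After any history, the eavesdropper may hold the contents of any $\ell$ current nodes. Thus $I(F;W_A)=0$ whenever $|A|=\ell$, and so $u_\ell=0$. Consequently
\[
H(F)=u_k-u_\ell=\sum_{m=\ell}^{k-1}(u_{m+1}-u_m),
\]
and \eqref{eq:both} gives \eqref{eq:sec}. Her access to the downloads was not used, so the bound also holds if she sees only stored data.

\section{Conclusion}\label{sec:conc}

The average-resource bound of \cite{EEHP} follows by averaging and summing the one-repair inequality \eqref{eq:step}. Its $m$th term limits how much the worst-case information in a set of $m$ nodes grows, on average, when one node is added. The homogeneous converse, the explicit secrecy bound and the finer bound of Th.~\ref{th:fine} come from the same sum. We have not characterized the systems for which Th.~\ref{th:fine} is tight.

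\appendix

\subsection{Functional vs. Exact Repair}

An exact-repair code is also a functional-repair code, so the upper bounds in Theorems~\ref{th:main}, \ref{th:fine} and \ref{th:sec} apply to it. Its node contents never change, and $u(A)$ is simply $I(F;W_A)$.

Two further results, \cite[Ths.~9 and~11]{EEHP}, compare a heterogeneous system with the true secrecy capacity and the true exact-repair capacity of a homogeneous one. Those comparisons are separate from Th.~\ref{th:main}. They use the gluing construction to produce a code, and we do not reprove them.

\subsection{Decoding Errors}

Th.~\ref{th:main} is unchanged if the capacity is defined with vanishing error probability. Let $F$ be uniform, multiply the budgets by $N$, and suppose that after each history any $k$ nodes decode with error probability at most $\varepsilon$. With entropies in bits, Fano's inequality gives $u_k\geq(1-\varepsilon)H(F)-1$. The derivation of \eqref{eq:both} did not use \eqref{eq:rec}, so
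\[
(1-\varepsilon)\frac{H(F)}{N}\leq\frac1N+\sum_{m=0}^{k-1}c_m .
\]
Letting $N\to\infty$ and $\varepsilon\to0$ gives the bounds of Theorems~\ref{th:fine} and~\ref{th:main}.

\begin{thebibliography}{99}

\bibitem{DGWWR}
A.~G. Dimakis, P.~B. Godfrey, Y.~Wu, M.~J. Wainwright, and K.~Ramchandran, ``Network coding for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, pp.~4539--4551, 2010.

\bibitem{EEHP}
T.~Ernvall, S.~El Rouayheb, C.~Hollanti, and H.~V. Poor, ``Capacity and security of heterogeneous distributed storage systems,'' arXiv:1211.0415, 2012 (theorem numbers refer to this version). Extended version in \emph{IEEE J. Sel. Areas Commun.}, vol.~31, no.~12, pp.~2701--2709, 2013.

\bibitem{SRKR}
N.~B. Shah, K.~V. Rashmi, P.~V. Kumar, and K.~Ramchandran, ``Distributed storage codes with repair-by-transfer and non-achievability of interior points on the storage-bandwidth tradeoff,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~3, pp.~1837--1852, 2012. Numbering as in arXiv:1011.2361.

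\bibitem{PB}
A.~Patra and A.~Barg, ``Generalized regenerating codes and node repair on graphs,'' arXiv:2405.11714, 2024.

\bibitem{Wu09}
Y.~Wu, ``A construction of systematic MDS codes with minimum repair bandwidth,'' arXiv:0910.2486, 2009.

\bibitem{SH}
K.~W. Shum and Y.~Hu, ``Cooperative regenerating codes,'' arXiv:1207.6762, 2012.

\bibitem{PRR}
S.~Pawar, S.~El Rouayheb, and K.~Ramchandran, ``Securing dynamic distributed storage systems against eavesdropping and adversarial attacks,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~10, pp.~6734--6753, 2011.

\bibitem{Han}
T.~S. Han, ``Nonnegative entropy measures of multivariate symmetric correlations,'' \emph{Information and Control}, vol.~36, no.~2, pp.~133--156, 1978.

\bibitem{RR}
S.~El Rouayheb and K.~Ramchandran, ``Fractional repetition codes for repair in distributed storage systems,'' in \emph{Proc. 48th Allerton Conf.}, 2010. arXiv:1010.2551.

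\bibitem{Tian}
C.~Tian, ``Exact storage--repair-bandwidth tradeoff for linear exact-repair regenerating codes,'' arXiv:2612.41270.

\bibitem{HP}
H.~D.~L. Hollmann and W.~Poh, ``Characterizations and construction methods for linear functional-repair storage codes,'' arXiv:1307.5583, 2013.

\bibitem{Wu10}
Y.~Wu, ``Existence and construction of capacity-achieving network codes for distributed storage,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~28, no.~2, pp.~277--288, 2010.

\end{thebibliography}

\end{document}
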